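\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\arsinh}{arsinh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Learning to harvest a generalized logistic population]{The cost of learning to harvest a stochastic generalized logistic population: a small-noise phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A population follows the stochastic generalized logistic equation with two or three unknown drift parameters, which lie in a compact set. It is observed continuously and harvested above a fixed floor during $[0,T]$. We study the minimax loss of expected catch caused by not knowing the parameters, when the noise level $\sigma$ tends to zero and $\sigma^2T\to\infty$. The loss has order $\sigma^{-2}\log(1+\sigma^3\sqrt T)$. We find its exact leading constant when $\sigma^6T\to0$ and when $\sigma^6T\to\infty$, and we locate it within a factor of two in between. In the first regime the constant solves a design problem for moving the stock on purpose. In the second it is set by the natural fluctuations of the stock. With three unknown parameters there is a further transition at $T=\sigma^{-10}$. Over all small noise levels, the worst loss has order $T^{1/3}$.
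\end{abstract}

\maketitle

\section{Introduction and contribution}

The generalized logistic equation of Richards \cite{Ri} adds a shape parameter $m$ to the logistic law. Fisheries scientists know it as the Pella--Tomlinson model \cite{PT}, and they fit it because its parameters determine the stock size with the largest sustainable catch. Baltazar-Larios, Delgado-Vences, Diaz-Infante and Lince Gomez \cite{BDDL} proposed likelihood estimators for the stochastic generalized logistic differential equation (SGLDE)
\begin{equation}\label{sglde}
dX_t=\alpha X_t\big[1-(X_t/K)^m\big]dt+\sigma X_t\,dB_t .
\end{equation}
They tested them on growth curves with $\sigma$ between $0.01$ and $0.05$, and named fishery data as the intended application.

A managed stock does not trace out a growth curve. It is kept near one level, and if $\sigma$ is small it reveals little about its growth at other levels. The manager can move the stock to find out more, but this costs catch. We ask how much catch must be lost because the parameters are unknown. This loss is called the \emph{regret}.

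\para{Our contribution}
We assume continuous observation, a compact parameter set, a known horizon $T$, and a floor below which harvesting is forbidden. The manager may use any nonanticipative policy. As $\sigma\to0$ with $\sigma^2T\to\infty$, Theorem~\ref{main} gives the following minimax regret.
\begin{enumerate}
\item If $\sigma^6T\to0$, it is asymptotic to $2\sigma\sqrt{\gamma AT}$. Here $A$ is the curvature of the yield curve and $\gamma$ is the value of an explicit design problem.
\item If $\sigma^6T\to\infty$ and $\alpha,m,K$ are all unknown, it is asymptotic to
\[
\frac{2f^*}{(1+m)\sigma^2}\Big[\log(\sigma^6T)+\log^+(\sigma^{10}T)\Big],
\]
where $f^*$ is the maximum sustainable yield. The second logarithm is absent if either $K$ or $m$ is known.
\item If $\sigma^6T$ is of order one, an explicit formula gives it within a factor of two.
\end{enumerate}
For a fixed long horizon, noise therefore first harms the manager and then helps. Among small noise levels the worst has order $T^{-1/6}$, and the regret there has order $T^{1/3}$ (Corollary~\ref{cor}). The proofs cover smooth growth laws with $d\ge2$ parameters under conditions (A1)--(A4) below. The transitions then occur at $T=\sigma^{-6},\sigma^{-10},\dots,\sigma^{-(4d-2)}$.

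\para{Deterministic production model}
For $\sigma=0$, a stock held at size $x$ yields $\alpha x[1-(x/K)^m]$ per unit time. The best size and its yield are
\[
x^*=K(1+m)^{-1/m},\qquad f^*=\frac{\alpha m}{1+m}\,x^* .
\]
A stock held at $x$ reveals the height of the yield curve at $x$. To decide whether $x$ is too high or too low, one needs the slope.

\para{Literature review}
Ecologists have documented likelihood ridges in models with a shape parameter \cite{Po}, and the effect of perturbations on estimates of the shape \cite{BS}. The choice between probing a stock and learning from ordinary management goes back to Walters and Hilborn \cite{WH,HW}. For known parameters, Alvarez and Hening \cite{AH} proved that harvesting at a threshold maximizes the long-run yield.

For an unknown nonparametric drift, Christensen and Strauch \cite{CS} obtained cumulative regret $O(T^{2/3})$ in an impulse harvesting problem. Christensen, Strauch and Trottner \cite{CST} obtained $O(T^{2/3}\sqrt{\log T})$ for two-sided reflection. Logarithmic upper bounds are known for controlled Brownian motion with unknown parameters \cite{An,PYY}. In dynamic pricing the order $\sqrt T$ is optimal when some price is uninformative \cite{BR,KZ}. The preprint \cite{IE} obtains a sharp $\sqrt T$ constant in a probing model. These results describe the dependence on $T$ for fixed noise. To our knowledge the joint dependence on $\sigma$ and $T$, the transitions above and the exponent $1/3$ are new.

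Section~\ref{s2} introduces the harvested equation. Section~\ref{s3} states the theorem and outlines the policy. Section~\ref{s4} evaluates the constants in two cases, and Section~\ref{s5} discusses the result. The proofs are in the appendices.

\section{A harvested stochastic generalized logistic differential equation}\label{s2}

\para{Growth laws}
We work with $y=\log x$. Let $g_\theta(y)$ be the per capita growth rate and $f_\theta(y)=e^yg_\theta(y)$ the yield curve. For the SGLDE,
\[
g_\theta(y)=\alpha(1-K^{-m}e^{my}).
\]
The parameter $\theta$ belongs to an open set $O\subset\R^d$, $d\ge2$. The manager knows that it lies in a compact set $\Theta\subset O$ with nonempty interior. The initial stock is $e^{y_0}$ and the floor is $e^\ell$. Primes denote derivatives in $y$, and $\nabla$ is the gradient in $\theta$. We assume:
\begin{enumerate}
\item[(A1)] $g$ is $C^\infty$ on $O\times\R$. It and each of its partial derivatives have a bound $C(1+e^{Cy})$, locally uniformly in $\theta$.
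\item[(A2)] $g_\theta$ is strictly decreasing and vanishes at a point $k(\theta)$. The function $f_\theta'$ has exactly one zero $y^*(\theta)$, and $f_\theta''(y^*)<0$.
\item[(A3)] The vectors $\nabla g_\theta^{(j)}(y)$, $0\le j<d$, form a basis of $\R^d$ at $y=y^*(\theta)$.
\item[(A4)] For $\theta\in\Theta$ we have $\ell<y^*(\theta)$ and $\ell<y_0<k(\theta)$. Distinct points of $\Theta$ give distinct functions $g_\theta$ on $(\ell,y_0)$.
\end{enumerate}

The SGLDE satisfies (A1), (A2) and the last part of (A4) for each of the choices $\theta=(\alpha,m,K)$, $(\alpha,K)$ and $(\alpha,m)$, with positive entries. The last choice, with $K=1$, is the setting of \cite{BDDL}. To check (A3), put $u=K^{-m}e^{my}$. In the three cases the components of $\nabla g_\theta$ span
\[
\{1,u,u\log u\},\qquad\{1,u\},\qquad\{1-u,u\log u\}.
\]
The Wronskians in $u$ are $1/u$, $1$ and $1-u+\log u$. None vanishes at the value $u=1/(1+m)$ that corresponds to $y^*$. Thus every $m>0$ is allowed.

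\para{Stochastic extension with harvest}
Under a reference probability let $S/\sigma$ be a Brownian motion. Its filtration $(\mathcal F_t)$ may include an independent random seed. A \emph{policy} is an adapted, right-continuous, nondecreasing process $U$ with $U_{0-}=0$ such that
\[
Y_t=y_0+S_t-\tfrac12\sigma^2t-U_t\qquad\text{satisfies}\qquad\int\mathbf 1_{\{Y_t<\ell\}}\,dU_t=0 .
\]
The stock is $X=e^Y$. If $U^c$ is the continuous part of $U$, the cumulative catch is
\[
H_t=\int_0^tX\,dU^c+\sum_{u\le t}(X_{u-}-X_u).
\]
The law $\Pb_\theta$ is defined on $\mathcal F_t$ by the Girsanov density
\[
L_t(\theta)=\exp\Big\{\frac1{\sigma^2}\int_0^tg_\theta(Y)\,dS-\frac1{2\sigma^2}\int_0^tg_\theta(Y)^2du\Big\}.
\]
This is a martingale: $g_\theta$ is bounded above and $U$ is nondecreasing, so no explosion occurs. Under $\Pb_\theta$ there is a Brownian motion $B$ with
\begin{equation}\label{harv}
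dS=g_\theta(Y)\,dt+\sigma\,dB,\qquad dX=f_\theta(Y)\,dt+\sigma X\,dB-dH .
\end{equation}
The process $S$ can be computed from the record of stock and catch. Its quadratic variation on any interval gives $\sigma$, which we therefore treat as known.

\para{Aim}
The regret of a policy $U$ is
\[
R_\theta(U)=\sup_{\tilde U}\E_\theta H_T(\tilde U)-\E_\theta H_T(U).
\]
The supremum is the catch available to a manager who knows $\theta$. We want one policy, depending on $\sigma$ and $T$, that makes $R_\theta$ small throughout $\Theta$.

\section{Model and data}\label{s3}

Put $x^*=e^{y^*}$, $f^*=f_\theta(y^*)$ and $\Delta(y)=f^*-f_\theta(y)$, and define
\[
a=g_\theta(y^*),\quad A=-\tfrac12f_\theta''(y^*),\quad s=\frac{2A}{x^*},\quad
\iota=\frac{s^2}{4a^2}=\Big(\frac A{f^*}\Big)^2,\quad\kappa=\frac A\iota .
\]
For the SGLDE, $s=\alpha m$, $A=\alpha mx^*/2$, $\iota=(1+m)^2/4$ and $\kappa=2f^*/(1+m)$.

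The manager has two kinds of data. The next two subsections explain informally what each is worth, and define the quantities in the theorem.

\subsection{Probing (active) observation}
Holding the stock at level $y$ for one time unit costs $\Delta(y)$. It gives Fisher information $(v\cdot\nabla g_\theta(y))^2/\sigma^2$ in the direction $v$. Define
\begin{equation}\label{gamma}
\gamma=\max\Big\{(v\cdot\nabla y^*)^2:\ (v\cdot\nabla g_\theta(y))^2\le\Delta(y)\ \text{ for all }y\in[\ell,k]\Big\}.
\end{equation}
This is a cost-weighted version of Elfving's design problem \cite{El}. Estimating $y^*$ with variance $1/J$ by probing costs $\gamma\sigma^2J$.

\subsection{Threshold (passive) observation}
A stock harvested at a threshold stays in a layer of width of order $\sigma^2$ below it. These fluctuations give information about the best threshold at the rate $\iota\sigma^2$, at no extra cost. An error $u$ in the threshold costs about $Au^2$ per unit time. Probing first and then learning passively should therefore cost
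\begin{equation}\label{var}
\min_{J>0}\Big\{\gamma\sigma^2J+\int_0^T\frac{A\,dt}{J+\iota\sigma^2t}\Big\}
=\frac{2\kappa}{\sigma^2}\,\Phi\Big(\frac{\sigma^3\sqrt{\gamma AT}}{2\kappa}\Big),
\end{equation}
where $\Phi(u)=\arsinh u+u\sqrt{1+u^2}-u^2$. The identity follows by inserting the minimizer $J_0$, which solves
\begin{equation}\label{J0}
J_0(J_0+\iota\sigma^2T)=\frac{AT}{\gamma\sigma^2}.
\end{equation}
Over very long horizons the curvature of $g_\theta$ inside the layer must also be learned, and later its higher derivatives. Each adds a logarithm. We set
\begin{equation}\label{V}
V_\theta=\frac{2\kappa}{\sigma^2}\,\Phi\Big(\frac{\sigma^3\sqrt{\gamma AT}}{2\kappa}\Big)+\frac\kappa{\sigma^2}\sum_{p=2}^{d-1}\log^+(\sigma^{4p+2}T).
\end{equation}

\subsection{The minimax regret}

\begin{theorem}\label{main}
Assume \textup{(A1)--(A4)}, and let
\[
\mathcal R(\sigma,T)=\inf_U\ \sup_{\theta\in\Theta}\ \frac{R_\theta(U)}{V_\theta}.
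\]
Let $\sigma\to0$ and $\sigma^2T\to\infty$. Then:
\begin{enumerate}
\item[(i)] $\frac12\le\liminf\mathcal R\le\limsup\mathcal R\le1$.
\item[(ii)] If $\sigma^6T\to0$, then $\mathcal R\to1$. In this case $V_\theta\sim2\sigma\sqrt{\gamma AT}$.
\item[(iii)] If $\sigma^6T\to\infty$, then $\mathcal R\to1$. In this case
\[
V_\theta\sim\frac\kappa{\sigma^2}\sum_{p=1}^{d-1}\log^+(\sigma^{4p+2}T).
\]
\end{enumerate}
\end{theorem}

There is no upper restriction on $T$. Since $\Theta$ may be any small ball, (ii) and (iii) also give the local minimax regret at each parameter.

\begin{corollary}\label{cor}
Assume \textup{(A1)--(A4)} and let $R^*(\sigma,T)=\inf_U\sup_{\theta\in\Theta}R_\theta(U)$. There is $\sigma_0>0$ such that, uniformly in $0<\sigma\le\sigma_0$ and $T\ge1$,
\[
1+R^*(\sigma,T)\asymp1+\sigma^{-2}\log\big(1+\sigma^3\sqrt T\big).
\]
As $T\to\infty$, $\sup_{\sigma\le\sigma_0}R^*(\sigma,T)\asymp T^{1/3}$. This order is reached exactly when $\sigma\asymp T^{-1/6}$.
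\end{corollary}

The lower bounds are proved in Appendix~\ref{low}. The upper bound and the corollary are proved in Appendix~\ref{up}, which specifies the following policy in full.

\para{Algorithm}
\begin{enumerate}
\item \textbf{Locate.} Hold the stock briefly at a few fixed levels, and select a small ball of parameters.
\item \textbf{Probe.} Use a nearly optimal design for \eqref{gamma} to estimate the best threshold with variance about $1/J_0$.
\item \textbf{Harvest.} Keep the current threshold until the information has grown by a fixed small fraction.
\item \textbf{Update.} Regress the observed growth on polynomials in the distance to the threshold. Take a damped Newton step and return to (3).
\end{enumerate}

\begin{remark}
The probing term $\gamma\sigma^2J_0$ is asymptotically half of $V_\theta$ in case (ii). It is a vanishing fraction of $V_\theta$ in case (iii).
\end{remark}

\begin{remark}
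Letting $y\to y^*$ in \eqref{gamma} gives $\gamma\le A/s^2$; see \eqref{v0}. In case (ii) the minimax regret is therefore at most $(1+o(1))\,x^*\sigma\sqrt T$, for every floor $\ell<y^*$. This is one standard deviation of the noise accumulated by a stock of size $x^*$.
\end{remark}

\section{Case study}\label{s4}

We evaluate $V_\theta$ for the SGLDE at a parameter with $m=1$. Then $x^*=K/2$, $\Delta=(\alpha/K)(x-K/2)^2$ and $\kappa=\alpha K/4$.

\subsection{Case 1: Unknown carrying capacity}
The function $x-K/2$ is of the form $v\cdot\nabla g_\theta$, and its square is proportional to $\Delta$. Hence $\gamma=A/s^2$, and
\[
V_\theta\sim\tfrac12K\sigma\sqrt T\qquad(\sigma^6T\to0).
\]
This does not depend on $\alpha$, on the floor, or on whether $m$ is known. Ignorance of $m$ enters $V_\theta$ only after $T=\sigma^{-10}$, where it doubles the coefficient of $\log T$.

\subsection{Case 2: Known carrying capacity}
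Let $K=1$ and $\theta=(\alpha,m)$, as in \cite{BDDL}. The functions $v\cdot\nabla g_\theta$ that vanish at $x=1/2$ are the multiples of the concave function $-x\log x-(1-x)\log2$. This function also vanishes at $1$, so
\[
r(x)=\frac{-x\log x-(1-x)\log2}{x-1/2}
\]
is positive and decreasing on $(0,1)$, with $r(1/2)=2\log2-1$. The binding constraint in \eqref{gamma} is thus the one at the floor, and
\[
V_\theta\sim\frac{2\log2-1}{2\,r(e^\ell)}\;\sigma\sqrt T\qquad(\sigma^6T\to0).
\]
\begin{center}
\begin{tabular}{lccccc}
\toprule
Floor $e^\ell$&$\to0$&$0.05$&$0.2$&$0.4$&$\to0.5$\\
\midrule
Coefficient of $\sigma\sqrt T$&$0.139$&$0.171$&$0.249$&$0.391$&$0.5$\\
\bottomrule
\end{tabular}
\end{center}
\medskip
Here the cheapest experiment is to deplete the stock as far as is permitted.

\section{Discussion-Conclusion}\label{s5}

\para{Statement of principal findings}
For small noise, the cost of learning to harvest changes from a square-root law to a logarithmic law at $T\asymp\sigma^{-6}$. We have the exact leading constant on both sides.

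\para{Strengths and weaknesses of the study}
The lower bounds hold for all policies that respect the floor, including randomized and impulsive ones. The model must be correctly specified, the stock is observed without error, and the harvest rate is unbounded. The results are asymptotic, and we give no numerical value of $\sigma_0$. When $\sigma^6T$ is of order one, we determine the constant only within a factor of two.

\para{Related work}
The verification function in Lemma~\ref{acc} is that of \cite{AH} in logarithmic coordinates. We use the multivariate van Trees inequality of \cite{GL}, which was applied to regret in \cite{KZ}. It is combined with the arithmetic--geometric mean inequality in \cite{IE}, as in our last lower-bound step. Our update is a stochastic approximation step in the spirit of \cite{LR}. The arguments particular to this problem are the use of cumulative catch as a clock, the expansion of the layer below the threshold in Laguerre polynomials, and a van Trees direction chosen from the observed path.

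\para{Meaning of the study}
A maxim of stock assessment holds that the potential yield cannot be found without overexploiting the stock \cite{HW}. In this parametric model the floor enters $V_\theta$ only through $\gamma$. Deep depletion can improve the constant, as in Case 2, but cannot improve the order. It may bring no first-order gain, as in Case 1.

\para{Unanswered questions and future research}
The exact constant for $\sigma^6T\asymp1$ is open. In that window, corrections of the threshold are as large as the natural fluctuations and carry comparable information, so we do not expect \eqref{V} to be exact there. It would also be useful to know how discrete or noisy observations move the transition.

\appendix

\section{Thresholds and arbitrary policies}

Write $\eps=\sigma^2$, $\mu=g_\theta-\eps/2$ and $\mathcal L=\frac\eps2\partial_y^2+\mu\partial_y$. We take $\eps$ small, and $\theta$ in a compact neighbourhood of $\Theta$ on which the inequalities in (A4) hold. The positive constants $c,C$ do not depend on $\theta,\eps,T$ or the policy. We often omit the subscript $\theta$.

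\subsection{Threshold policies}
The process reflected downwards at $z$ has invariant law
\[
\pi_z(dy)=\frac{2\nu(z)}\eps\exp\Big(-\frac2\eps\int_y^z\mu\Big)\mathbf 1_{\{y\le z\}}\,dy ,
\]
where $\nu(z)$ is the normalizing constant. Integration by parts gives $\nu(z)=\pi_z(\mu)$ and shows that the yield $\rho(z):=\pi_z(f)$ equals $e^z\nu(z)$. Differentiation gives, for continuous $F$,
\begin{gather}
\Psi'(z)=\pi_z(F)/\nu(z)\quad\Longrightarrow\quad\mathcal L\Psi=F,\label{poisson}\\
\mathcal E(z):=\frac{\rho'(z)}{2\rho(z)}=\frac{g(z)-\nu(z)}\eps=\frac12+\frac{g(z)-\pi_z(g)}\eps .\label{elast}
\end{gather}

We need two descriptions of $\pi_z$. First, fix $r>0$. Since $g$ is strictly decreasing and $g(k)=0$, comparison with the mass of $[z\wedge k-\eps,z\wedge k]$ gives, for all $z\ge\ell$,
\begin{equation}\label{conc}
\pi_z(dy)\le C\eps^{-1}e^{-c_r|y-z\wedge k|/\eps}\,dy\qquad\text{on }\{|y-z\wedge k|>r\}.
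\end{equation}
Thus $\pi_z(F)\to F(z\wedge k)$ uniformly in $z\ge\ell$, for continuous $F$ of at most exponential growth.

Second, let $z$ stay a fixed distance below $k$, so that $\mu\ge c$ on $(-\infty,z]$. Under $\pi_z$ the variable $q=(z-y)/\eps$ has density
\begin{equation}\label{layer}
2\nu(z)\exp\Big(-2\int_0^q\mu(z-\eps u)\,du\Big),\qquad q>0 .
\end{equation}
We also write $\pi_z$ for this law. By (A1) and dominated convergence, $\nu$, $\rho$, $\pi_z(g)$, $\pi_z(\nabla g)$ and the moments of $q$ are smooth in $(\theta,z,\eps)$ up to $\eps=0$. At $\eps=0$, $q$ is exponential with rate $2g(z)$.

In particular $\rho=f-\eps f'/(2g)+O(\eps^2)$ in $C^2$ near $y^*$. With \eqref{conc} and the implicit function theorem, this shows that $\rho$ has a unique maximizer $b$ on $[\ell,\infty)$, smooth in $(\theta,\eps)$. By \eqref{elast}, $f(b)=\rho(b)$. Writing $\rho^*=\rho(b)$ and $D(z)=\rho^*-\rho(z)$, we obtain
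\begin{equation}\label{b}
b=y^*+\frac\eps{2a}+O(\eps^2),\quad\rho^*=f^*+O(\eps^2),\quad D(z)\asymp(z\wedge k-b)^2\ \ (z\ge\ell).
\end{equation}
Since $b>y^*$, we have $f\le\rho^*$ on $[b,\infty)$.

\subsection{The catch as a clock}
Let $\tau_h=\inf\{t:H_t>h\}$. When $\tau_h<\infty$, put
\[
Z_h=\log(X_{\tau_h}+H_{\tau_h}-h).
\]
This is the level at which the $h$-th unit of catch is taken. The floor gives $Z_h\ge Y_{\tau_h}\ge\ell$. For $\Psi\in C^2$, It\^o's formula, including the jumps, reads
\begin{equation}\label{ito}
\int_0^t\mathcal L\Psi(Y)\,du=\Psi(Y_t)-\Psi(y_0)+\int_0^{H_t}\Psi'(Z_h)e^{-Z_h}dh-\sigma\int_0^t\Psi'(Y)\,dB .
\end{equation}

Take $\Psi=e^{6y}+\Psi_-$, where $\Psi_-\ge0$ is smooth, vanishes on $[\ell,\infty)$ and equals $e^{-y}$ on $(-\infty,\ell-1]$. Then $\mathcal L\Psi\le C-c\Psi$, and harvesting decreases $\Psi$. Hence
\begin{equation}\label{mom}
\sup_t\E\big(e^{6Y_t}+e^{-Y_t}\big)\le C .
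\end{equation}
Also $Y_t\le y_0+Ct+\sigma B_t$, so $\sup_{t\le T}X_t$ has moments of all orders.

\begin{lemma}\label{acc}
There is a function $\varphi$, with $|\varphi'|\le C$ on $\R$ and $|\varphi|\le C$ on $[\ell,\infty)$, such that for every policy
\begin{equation}\label{G}
\int_0^t(\rho^*-f(Y))\,du=G_t+\varphi(Y_t)-\varphi(y_0)-\sigma\int_0^t\varphi'(Y)\,dB
\end{equation}
with $G\ge0$ nondecreasing. Moreover
\begin{equation}\label{RG}
R_\theta=\E G_T+O(1)=\E\int_0^T(\rho^*-f(Y))\,dt+O(1).
\end{equation}
For $\eta\in(0,1)$, the shortfall $\Gamma=\sup_{t\le T}((1-\eta)\rho^*t-H_t)^+$ satisfies $\E\Gamma\le R_\theta+C_\eta$.
\end{lemma}

\begin{proof}
Let $\varphi=0$ on $[b,\infty)$ and $\varphi'=D/\nu$ on $(-\infty,b]$. Since $D$ has a double zero at $b$, $\varphi$ is $C^2$. By \eqref{poisson}, $\mathcal L\varphi=(\rho^*-f)\mathbf 1_{(-\infty,b]}$. So \eqref{ito} gives \eqref{G} with
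\[
G_t=\int_0^t(\rho^*-f(Y))\mathbf 1_{\{Y>b\}}du+\int_0^{H_t}\varphi'(Z_h)e^{-Z_h}dh .
\]
Both integrands are nonnegative. By \eqref{harv}, $\rho^*t-H_t=G_t+\Upsilon_t$, where
\[
\Upsilon_t=\varphi(Y_t)-\varphi(y_0)+X_t-e^{y_0}-\sigma\int_0^t(\varphi'(Y)+X)\,dB .
\]
By \eqref{mom}, $|\E\Upsilon_t|\le C$ and $\E\Upsilon_t^6\le C(1+t^3)$. Reflection at $b$ has $G=0$, so the best expected catch is $\rho^*T+O(1)$. This proves \eqref{RG}. Finally, since $H$ is nondecreasing,
\[
\Gamma\le\rho^*+G_T+\sum_{n=0}^{\lfloor T\rfloor}(\Upsilon_n-\eta\rho^*n)^+ .
\]
For $n\ge1$ the $n$-th term has mean at most $\E\Upsilon_n^6/(\eta\rho^*n)^5\le C_\eta n^{-2}$.
\end{proof}

The next lemma transfers inequalities from thresholds to arbitrary policies.

\begin{lemma}\label{comp}
Let $F$ be continuous, with $|F|\le C_F(1+e^{Cy})$ and $\pi_z(F)\ge0$ for all $z\ge\ell$. If $\tau=T$ or $\tau=\tau_h\wedge T$, then
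\[
\E\int_0^\tau F(Y)\,dt\ \ge\ \E\int_0^{H_\tau}\frac{\pi_{Z_u}(F)}{\rho(Z_u)}\,du-CC_F\ \ge\ -CC_F .
\]
\end{lemma}

\begin{proof}
Take $\Psi$ from \eqref{poisson} with $\Psi(\ell)=0$. Then $\Psi\ge0$ on $[\ell,\infty)$ and $|\Psi'|\le CC_F$ on $(-\infty,y_0]$. Apply \eqref{ito} at $\tau\wedge\inf\{t:Y_t\ge n\}$. The stochastic integral has mean zero. At this time either $Y\ge\ell$ or the time equals $T$, so $\Psi(Y)\ge-CC_F(\ell-Y_T)^+$. Use \eqref{mom} and let $n\to\infty$, with dominated convergence on the left and monotone convergence on the right.
\end{proof}

\subsection{Localization}
For $\psi=v\cdot\nabla g$, differentiating $f'(y^*)=0$ gives $v\cdot\nabla y^*=(\psi+\psi')(y^*)/s$. Hence
\[
\gamma^{-1}=\min\Big\{\sup_{[\ell,k]}\psi^2/\Delta:\ \psi(y^*)=0,\ \psi'(y^*)=s\Big\}.
\]
By (A3), the derivatives $\psi^{(j)}(y^*)$, $2\le j<d$, are coordinates on this set. Dividing $\psi^2$ and $\Delta$ by $(y-y^*)^2$ shows that the supremum is continuous in these coordinates and in $\theta$. It is the square of a norm on $\{\psi(y^*)=0\}$, so it is coercive, locally uniformly in $\theta$. Thus $\gamma$ is positive and continuous. Since $\Phi$ is concave and increasing with $\Phi(0)=0$, it follows that $V_\theta/V_{\theta_0}\to1$ as $\theta\to\theta_0$, uniformly in $\sigma$ and $T$.

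From now on fix $\theta_0\in\Theta$ and a small $\eta>0$. The true $\theta$ lies in the closed ball $\mathcal B_\delta$ of radius $\delta$ about $\theta_0$. We use these conventions.
\begin{itemize}
\item The symbols $a,A,s,\iota,\kappa,\gamma,V$ and $y_0^*,k_0,f_0^*,\Delta_0$ denote values at $\theta_0$. All other quantities refer to $\theta$.
\item Constants $C$ may depend on $\theta_0$ and $\eta$, and $C_\delta$ also on $\delta$. The constants in $O(\eta)$ are absolute, and those in $O(r)$ do not depend on $\eta$.
\item $\omega$ is any quantity with $\lim_{\delta\to0}\limsup|\omega|=0$. The $\limsup$ is taken as $\eps\to0$ and $\eps T\to\infty$, uniformly in $\theta\in\mathcal B_\delta$ and in the policy.
\item $I_\delta$ is a closed interval of length $C\delta$, centred at $y_0^*$, that contains $y^*$ and $b$ whenever $\theta\in\mathcal B_\delta$ and $\eps\le\delta$.
\end{itemize}
Note that $V\to\infty$. By smoothness, for $|z-y_0^*|\le r$ with $r$ small,
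\begin{equation}\label{loc}
D(z)=(A+O(r)+\omega)(z-b)^2,\quad\mathcal E(z)=-(\sqrt\iota+O(r)+\omega)(z-b).
\end{equation}
Let $v_0$ attain the minimum above at $\theta_0$, and put $\psi_0=v_0\cdot\nabla g_{\theta_0}$. Then
\begin{equation}\label{v0}
v_0\cdot\nabla y^*(\theta_0)=1,\qquad\gamma\psi_0^2\le\Delta_0\ \text{ on }[\ell,k_0],\qquad\gamma s^2\le A .
\end{equation}
Fix also $v_1$ with $v_1\cdot\nabla g_{\theta_0}(y_0^*)=1$. Let $P_j(q)$ be the $j$-th Laguerre polynomial evaluated at $2aq$. The $P_j$ are orthonormal for the exponential law of rate $2a$, with $P_0=1$ and $P_j(0)=1$.

\section{Proof of the lower bounds}\label{low}

Take $\mathcal B_\delta\subset\Theta$. Let $\lambda$ be a smooth probability density on $\R^d$ that is positive exactly on the interior of $\mathcal B_\delta$. Then $|\nabla\lambda|^2/\lambda$ is bounded. Write $\Eb=\int\E_\theta\,\lambda(\theta)d\theta$ and $\bar R=\int R_\theta\,\lambda(\theta)d\theta$. It suffices to bound $\bar R/V$ from below and then let $\delta\to0$ and $\eta\to0$. We may assume $R_\theta\le V_\theta$ on $\Theta$, since otherwise there is nothing to prove.

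\begin{lemma}\label{vt}
Let $\tau\le T$ be a stopping time and $\lambda_\tau=\lambda L_\tau$. Let $v(\theta)$ be an $\mathcal F_\tau$-measurable vector field, bounded together with two derivatives, and put $\Xi=\dv(v\lambda_\tau)/\lambda_\tau$. For every bounded $\mathcal F_\tau$-measurable $\zeta$ and smooth function $\beta(\theta)$,
\[
\big(\Eb[v\cdot\nabla\beta]\big)^2\le\Eb(\zeta-\beta)^2\;\Eb\,\Xi^2,\qquad\Eb\,\Xi^2=-\Eb[v\cdot\nabla\Xi].
\]
If $v$ is not random and $\psi=v\cdot\nabla g$, then
\[
\Eb\,\Xi^2=\frac1\eps\Eb\int_0^\tau\psi(Y)^2dt+\int\frac{(\dv(v\lambda))^2}\lambda\,d\theta .
\]
\end{lemma}

\begin{proof}
By (A1) and Kolmogorov's criterion, $\log L_\tau$ has a version that is smooth in $\theta$. Its derivatives are
\[
\partial_i\log L_\tau=\frac1\sigma\int_0^\tau\partial_ig\,dB,\qquad
\partial_{ij}\log L_\tau=\frac1\sigma\int_0^\tau\partial_{ij}g\,dB-\frac1\eps\int_0^\tau\partial_ig\,\partial_jg\,dt ,
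\]
and they have moments of all orders. For fixed data, the divergences of $(\zeta-\beta)v\lambda_\tau$ and of $v\dv(v\lambda_\tau)$ integrate to zero in $\theta$. Taking expectations under the reference law gives $\Eb[(\zeta-\beta)\Xi]=\Eb[v\cdot\nabla\beta]$ and $\Eb[\Xi^2+v\cdot\nabla\Xi]=0$. The inequality follows by Cauchy--Schwarz. The last formula is It\^o's isometry.
\end{proof}

\subsection{Least favourable directions}

\begin{lemma}\label{dir}
Let $1\le p\le d-1$. For small $\delta$ and then small $\eps$, there is a smooth nonrandom field $v$ on $\mathcal B_\delta$ with $\|v\|_{C^2}\le C\eps^{1-p}$ and $v\cdot\nabla b=1+\omega$, such that $\psi=v\cdot\nabla g$ satisfies
\begin{equation}\label{static}
\pi_z(\psi^2)\le(1+\eta)\frac{\iota\eps^2}p+\Lambda_pD(z)\qquad(z\ge\ell).
\end{equation}
Here $\Lambda_1=(1+\eta)/\gamma$, and $\Lambda_p=C\eps^{2-2p}$ for $p\ge2$.
\end{lemma}

\begin{proof}
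For $p=1$ take
\[
v=v_0-\frac{\pi_b(v_0\cdot\nabla g)}{\pi_b(v_1\cdot\nabla g)}\,v_1=v_0+O(\delta+\eps).
\]
Then $\pi_b(\psi)=0$ and $v\cdot\nabla b=1+\omega$. For $|z-y_0^*|\le r$, \eqref{layer} gives
\[
|\pi_z(\psi)|\le(s+O(r)+\omega)|z-b|,\qquad\operatorname{Var}_{\pi_z}\psi=(\iota+O(r)+\omega)\eps^2 .
\]
For small $r$, \eqref{static} then follows from \eqref{loc} and $\gamma s^2\le A$. For $|z-y_0^*|>r$, \eqref{conc} gives $\pi_z(\psi^2)=\psi_0(z\wedge k_0)^2+\omega$ and $D(z)=\Delta_0(z\wedge k_0)+\omega\ge c$. Now use \eqref{v0}.

For $p\ge2$ let $P=(\sqrt\iota/p)(P_1+\dots+P_p)$. Then $P(0)=\sqrt\iota$. Under the exponential law of rate $2a$, $P$ has mean $0$ and second moment $\iota/p$. By (A3) we can define $v$ by
\[
\psi^{(j)}(b)=(-1)^j\eps^{1-j}P^{(j)}(0),\qquad0\le j<d .
\]
This gives the bound on $v$. Taylor's formula gives
\begin{equation}\label{shape}
\psi(b-\eps q)=\eps P(q)+O(\eps^2q^{p+1}),\qquad q\ge0 .
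\end{equation}
Differentiate \eqref{elast} and the normalization of \eqref{layer} in $\theta$, keeping the level fixed at $z=b$:
\[
v\cdot\nabla\mathcal E=\frac1\eps\Big[\psi(b)-2\nu(b)\,\pi_b\Big(\int_0^q\psi(b-\eps u)\,du\Big)\Big].
\]
By \eqref{shape} this equals $P(0)-\int_0^\infty P(u)\,2ae^{-2au}du+\omega=\sqrt\iota+\omega$. Since $\mathcal E(b)=0$ and $\mathcal E'(b)=-\sqrt\iota+\omega$, we get $v\cdot\nabla b=1+\omega$.

For $|z-y_0^*|\le r$ we have $|\psi(z-\eps q)-\psi(b-\eps q)|\le C\eps^{1-p}|z-b|$. Hence
\[
\pi_z(\psi^2)^{1/2}\le\eps\,(\iota/p+O(r)+\omega)^{1/2}+C\eps^{1-p}|z-b| ,
\]
which gives \eqref{static} for small $r$. For the remaining $z$, $\pi_z(\psi^2)\le C\eps^{2-2p}$ and $D(z)\ge c$.
\end{proof}

\subsection{Parts (i) and (iii)}
For $t\ge0$ put $h=f_0^*t$ and $\tau=\tau_h\wedge T$. Let $\hat b_t$ be the point of $I_\delta$ nearest to $Z_h$ if $h<H_T$, and let $\hat b_t=y_0^*$ otherwise. This is an $\mathcal F_\tau$-measurable estimator of $b$.

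\emph{Estimation error causes regret.} If $\hat z$ is the point of $I_\delta$ nearest to $z\ge\ell$, then $D(z)\ge(A+\omega)(\hat z-b)^2$. This follows from \eqref{loc} when $|z-y_0^*|\le\sqrt\delta$, and from $D(z)\ge c\delta$ otherwise. Lemma~\ref{comp} with $F=\rho^*-f$, together with \eqref{RG}, gives
\[
R_\theta+C\ge\frac1{\rho^*}\E\int_0^{H_T}D(Z_h)\,dh .
\]
Since $\rho^*=f_0^*+\omega$, the set of $h\le(1-2\eta)f_0^*T$ with $h\ge H_T$ has length at most $\Gamma$. On this set $(\hat b_t-b)^2\le C\delta^2$. As $\E\Gamma\le R_\theta+C$, we obtain
\begin{equation}\label{cost}
(1+\omega)\bar R+C\ge A\int_0^{(1-2\eta)T}\Eb(\hat b_t-b)^2\,dt .
\end{equation}

\emph{Regret limits information.} For $u<\tau$ we have $H_u\le h$. Hence $(1-\eta)\rho^*\tau\le h+\Gamma$, and
\[
\E\tau\le(1+2\eta)t+C(R_\theta+1).
\]
Either $Y_\tau\ge\ell$ or $\tau=T$. So \eqref{G}, \eqref{mom} and $G_\tau\le G_T$ give $\E\int_0^\tau(\rho^*-f(Y))\,du\le R_\theta+C$. By \eqref{static}, Lemma~\ref{comp} applies to
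\[
F=(1+\eta)\iota\eps^2/p+\Lambda_p(\rho^*-f)-\psi^2 .
\]
It yields
\[
\E\int_0^\tau\psi(Y)^2du\le(1+O(\eta))\frac{\iota\eps^2t}p+(\Lambda_p+C\eps^2)R_\theta+C\eps^{2-2p}.
\]
The prior term in Lemma~\ref{vt} is at most $C_\delta\eps^{2-2p}\le\eps^{1-2p}$. That lemma, with $\beta=b$, now gives
\begin{equation}\label{mse}
\Eb(\hat b_t-b)^2\ge\frac{1-O(\eta)}{J^{(p)}+\iota\eps t/p},\qquad1\le p\le d-1,
\end{equation}
where $J^{(1)}=(\bar R+C)/(\gamma\eps)$ and $J^{(p)}=C\eps^{1-2p}(\bar R+1)$ for $p\ge2$.

\emph{The case $\eps^3T\to\infty$.} Here $\eps V\to\infty$. Put $t_p=\eps^{-2p-1}(\eps V)^2$, which increases with $p$. Since $\bar R\le CV$, we have $J^{(p)}=o(\eps t_p)$. Using in \eqref{mse} the largest $p$ with $t_p\le t$, we get
\[
\Eb(\hat b_t-b)^2\ge\frac{1-O(\eta)}{\iota\eps t}\sum_{p=1}^{d-1}\mathbf 1_{\{t\ge t_p\}} .
\]
By \eqref{cost},
\[
(1+\omega)\bar R+C\ge(1-O(\eta))\frac\kappa\eps\Big[\sum_{p=1}^{d-1}\log^+(\eps^{2p+1}T)-C\log(\eps V)\Big].
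\]
The right side is $(1-O(\eta)-o(1))V$. This is the lower bound in (iii).

\emph{The case of bounded $\eps^3T$.} The sum in \eqref{V} vanishes for small $\eps$. Take $J=J^{(1)}$ in \eqref{var}, and use \eqref{cost} and \eqref{mse} with $p=1$. Since the integrand decreases in $t$,
\[
V\le\bar R+C+\int_0^T\frac{A\,dt}{J^{(1)}+\iota\eps t}\le(2+O(\eta)+\omega)\bar R+C .
\]
Every sequence of pairs $(\eps,T)$ has a subsequence in one of these two cases. This proves the lower bound in (i).

\subsection{Part (ii)}
Let $\eps^3T\to0$. Then $V\sim2\sqrt{\gamma A\eps T}$ and $\eps^2T=o(V)$. The previous argument loses a factor of two, because it charges the same regret once for information and once for error. We now separate the two charges.

By \eqref{b} and \eqref{RG}, $\E\int_0^T\Delta(Y)\,dt=R_\theta+o(V)$. For fixed $r>0$ and $C$, and small $\delta$, we also have
\begin{equation}\label{tail}
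\E\int_0^T(1+e^{CY})\mathbf 1_{\{Y\notin[\ell-r,k_0+r]\}}\,dt=o(V).
\end{equation}
Indeed, let $\chi$ be a continuous majorant of the integrand that vanishes on $[\ell-r/2,k_0+r/2]$ and has the same growth. By \eqref{conc}, Lemma~\ref{comp} applies to $F=\eps^2-\chi$.

Let $\mathcal N=[y_0^*-r,y_0^*+r]$. Let $\zeta$ minimize $\int_0^T\mathbf 1_{\mathcal N}(Y)(Y-\zeta)^2dt$ over $I_\delta$, with $\zeta=y_0^*$ if no time is spent in $\mathcal N$. Since $I_\delta$ is convex and contains $y^*$,
\begin{equation}\label{pyth}
\int_0^T\mathbf 1_{\mathcal N}(Y)\big[(Y-\zeta)^2+(\zeta-y^*)^2\big]dt\le\int_0^T\mathbf 1_{\mathcal N}(Y)(Y-y^*)^2dt .
\end{equation}
Define the random field
\[
v=v_0-\frac{v_0\cdot\nabla g_\theta(\zeta)}{v_1\cdot\nabla g_\theta(\zeta)}\,v_1=v_0+O(\delta),\qquad\psi=v\cdot\nabla g_\theta .
\]
Then $\psi(\zeta)=0$ for every $\theta$. Choose $r$ small and then $\delta$ small. By \eqref{v0}, on $\mathcal N$ we have
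\[
\gamma\psi(y)^2\le(1+\eta)A(y-\zeta)^2,\qquad\Delta(y)\ge(1-\eta)A(y-y^*)^2 .
\]
On $[\ell-r,k_0+r]\setminus\mathcal N$ we have $\gamma\psi^2\le(1+\eta)\Delta$. Everywhere outside $\mathcal N$ we have $A(\zeta-y^*)^2\le C\delta^2\le\eta\Delta$. With \eqref{tail} and \eqref{pyth}, this gives
\begin{equation}\label{split}
\gamma\,\Eb\int_0^T\psi(Y)^2dt+AT\,\Eb(\zeta-y^*)^2\le(1+O(\eta))\bar R+o(V).
\end{equation}

Next we compute $\Eb\,\Xi^2=-\Eb[v\cdot\nabla\Xi]$ for $\tau=T$. The terms from $\lambda$ and $\dv v$ contribute at most $C_\delta$. Write $(v\cdot\nabla)^2g_\theta(y)=\sum_jc_j\chi_j(y)$. Here the $\chi_j$ are the first and second $\theta$-derivatives of $g$, and the $c_j$ are bounded functions of $(\theta,\zeta)$. Then
\[
-(v\cdot\nabla)^2\log L_T=\frac1\eps\int_0^T\psi(Y)^2dt-\frac1\sigma\sum_jc_j\int_0^T\chi_j(Y)\,dB .
\]
Since $\psi(\zeta)$ vanishes identically in $\theta$, $\sum_jc_j\chi_j(\zeta)=0$. The last sum therefore equals
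\[
\sum_jc_j\Big[\int_0^T(\chi_j(Y)-\chi_j(y^*))\,dB+(\chi_j(y^*)-\chi_j(\zeta))B_T\Big].
\]
Both terms have mean absolute value $O(\sqrt V)$. For the first, use It\^o's isometry, \eqref{tail} and the bound $(\chi_j-\chi_j(y^*))^2\le C\Delta$ on $[\ell-r,k_0+r]$. For the second, use Cauchy--Schwarz and \eqref{split}. Thus
\[
\eps\,\Eb\,\Xi^2=\Eb\int_0^T\psi(Y)^2dt+o(V).
\]
Finally $v\cdot\nabla y^*=1+\omega$. By \eqref{split}, the arithmetic--geometric mean inequality and Lemma~\ref{vt},
\[
(1+O(\eta))\bar R+o(V)\ge\gamma\eps\,\Eb\,\Xi^2+AT\,\Eb(\zeta-y^*)^2\ge(2+\omega)\sqrt{\gamma A\eps T}.
\]
This is the lower bound in (ii).\qed

\section{Proof of the upper bound}\label{up}

The policy is a sequence of \emph{blocks}. A block with level $z$ and duration $t$ waits until $Y\ge z$, harvests down to $z$, and then reflects $Y$ at $z$ for time $t$. The level may depend on the past. Since $G$ is nondecreasing, we may continue the policy beyond $T$ when we bound $\E G_T$.

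\subsection{One block}
Measure time from the start of the reflection, and restart $B$ there. Put
\[
N=t/\eps,\qquad Q_u=(z-Y_{\eps u})/\eps,\qquad W_u=B_{\eps u}/\sigma,\qquad\av F=\frac1N\int_0^NF(Q_u)\,du .
\]
Then $Q$ starts at $0$, is reflected at $0$, and has drift $-\mu(z-\eps Q)$ and noise $-dW$. Also $dS=\eps\,(g(z-\eps Q)\,du+dW)$. Let $\bar g$ be the increment of $S$ during the reflection, divided by $t$.

\begin{lemma}\label{block}
Suppose all levels lie in $[\ell,k-c]$. Then:
\begin{enumerate}
\item[(a)] If $F$ is continuous and $|F(q)|\le(1+q)^j$, then conditionally on the past, $|\E\av F-\pi_z(F)|\le C_j/N$. For $N\ge1$ and every $n$, $\|\av F-\pi_z(F)\|_n\le C_{j,n}N^{-1/2}$.
\item[(b)] The expected increase of $G$ during the block is at most $t\,\E D(z)+C$.
\item[(c)] For each $c_1>0$ there is $c_2>0$ such that, for small $\eps$, $\Pb(|\bar g-g(z)|>c_1)\le4e^{-c_2t/\eps}$.
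\end{enumerate}
\end{lemma}

\begin{proof}
(a) Comparison with reflected Brownian motion of drift $-c$ bounds every moment of $Q_u$ uniformly in $u$. Let $\chi(0)=0$ and
\[
\chi'(q)=-2\int_q^\infty(F(u)-\pi_z(F))\exp\Big(-2\int_q^u\mu(z-\eps u')\,du'\Big)du .
\]
Then $\chi'(0)=0$ and $|\chi'(q)|\le C(1+q)^j$. It\^o's formula gives
\[
N(\av F-\pi_z(F))=\chi(Q_N)+\int_0^N\chi'(Q)\,dW .
\]
Take expectations, or apply the Burkholder--Davis--Gundy inequality.

(b) The block starts at $y_0$ or at the end of a reflection, so $\E(z-Y)^+\le C$ at its start. Since $\mu\ge c$ below $z$, the mean waiting time is bounded. Apply \eqref{G} between the two ends of the block, and use (a) for $f(z-\eps q)$.

(c) Let $\chi(x)=\sqrt{1+x^2}-1$. It\^o's formula for $\chi(z-Y)$ gives
\[
c\int_0^t\chi'(z-Y)\,du\le\frac{\eps t}2-\sigma\int_0^t\chi'(z-Y)\,dB .
\]
Moreover $|g(z-x)-g(z)|\le C\chi'(x)$ for $x\ge0$. So $t|\bar g-g(z)|$ is at most $C\eps t$ plus the absolute values of two martingales whose brackets are at most $C\eps t$. The exponential martingale inequality finishes the proof.
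\end{proof}

Applying (a) to $(g(z-\eps q)-g(z))/\eps$ gives
\begin{equation}\label{gbar}
\big\|\bar g-\pi_z(g)-W_N/N\big\|_2\le C\eps N^{-1/2}.
\end{equation}

We first construct a policy for $\theta\in\mathcal B_\delta$. All minimizers below are chosen measurably.

\subsection{Probing}
There are finitely many levels $y_j\in(\ell,k_0)$, weights $w_j$ and numbers $u_j>0$, $j\ge1$, such that the vectors $\nabla g_{\theta_0}(y_j)$ span $\R^d$ and
\begin{equation}\label{design}
\sum w_j\nabla g_{\theta_0}(y_j)=\nabla y^*(\theta_0),\quad\sum\frac{w_j^2}{u_j}=1,\quad\sum u_j\Delta_0(y_j)\le(1+\eta)\gamma .
\end{equation}
To see this, take $\eta'>0$ and consider the convex hull of the vectors
\[
\pm\nabla g_{\theta_0}(y)\big/\sqrt{\Delta_0(y)+\eta'},\qquad\ell<y<k_0 .
\]
By (A3) it contains a neighbourhood of $0$. Its polar is the compact set of $v$ with $(v\cdot\nabla g_{\theta_0})^2\le\Delta_0+\eta'$ on $[\ell,k_0]$. By the bipolar theorem and \eqref{gamma}, the gauge of $\nabla y^*(\theta_0)$ tends to $\sqrt\gamma$ as $\eta'\to0$. So the first equation in \eqref{design} has a solution with nonzero weights and
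\[
\Sigma:=\sum|w_j|\sqrt{\Delta_0(y_j)+\eta'}<\sqrt{(1+\eta)\gamma}.
\]
Take $u_j=\Sigma|w_j|/\sqrt{\Delta_0(y_j)+\eta'}$. To span $\R^d$, add $d$ levels with zero weights and small $u_j$.

Let $J_0$ be given by \eqref{J0} at $\theta_0$. Then $J_0\asymp\min(\sqrt{T/\eps},\eps^{-2})$, and so
\begin{equation}\label{Jb}
\eps J_0\to\infty,\qquad\iota\eps T/J_0\le C(1+\eps^3T).
\end{equation}
Run a block of duration $\eps J_0u_j$ at each level $y_j$, and record $\bar g_j$. By Lemma~\ref{block}(b), the expected increase of $G$ is at most
\begin{equation}\label{pcost}
(1+\eta+\omega)\gamma\eps J_0+C .
\end{equation}
Let $\Pi_j(\theta)=\pi_{y_j}(g_\theta)$, computed under $\theta$. Its gradient is $\nabla g_{\theta_0}(y_j)+\omega$, so $\Pi$ is bi-Lipschitz on $\mathcal B_\delta$. Let $\hat\theta$ minimize $\sum(\bar g_j-\Pi_j(\cdot))^2$ over $\mathcal B_\delta$, and put
\[
\xi_0=b(\hat\theta)+\sum w_j\big(\bar g_j-\Pi_j(\hat\theta)\big).
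\]
The gradient of $b-\sum w_j\Pi_j$ is $\omega$. Hence
\[
\xi_0-b=\sum w_j(\bar g_j-\Pi_j(\theta))+\omega|\hat\theta-\theta|.
\]
The Brownian terms in \eqref{gbar} are independent across blocks, with variances $1/(J_0u_j)$. Therefore
\begin{equation}\label{first}
\|\hat\theta-\theta\|_2\le CJ_0^{-1/2},\qquad\|\xi_0-b\|_2\le(1+\omega)J_0^{-1/2}.
\end{equation}

\subsection{Learning at a threshold}

\begin{lemma}\label{newton}
Let $1\le p\le d-1$. A later block with level $z\in I_\delta$ and duration $t\ge1$ provides an estimator $\xi=b+M+\varrho$, where $M$ has conditional mean zero given the past, and
\begin{gather*}
\E M^2=(1+\omega)\frac p{\iota\eps t},\\
\|\varrho\|_2\le\omega\big((\eps t)^{-1/2}+\|z-b\|_2\big)+C\eps^pJ_0^{-1/2}\mathbf 1_{\{p\le d-2\}} .
\end{gather*}
The terms $\omega$ are uniform in $t\ge1$.
\end{lemma}

\begin{proof}
Let $\Omega$ be the event that the matrix $(\av{P_iP_j})_{0\le i,j\le d}$ is within $\sqrt\delta$ of the identity. Its counterpart under $\pi_z$ is within $O(\delta+\eps)$ of the identity. Lemma~\ref{block}(a) therefore gives $\Pb(\Omega^c)\le C_\delta N^{-2}$.

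On $\Omega$, for $\vartheta\in\mathcal B_\delta$, let $\hat P_\vartheta$ be the polynomial of degree at most $p$ that solves
\[
\av{P_j\hat P_\vartheta}=\frac1t\int_0^t P_j\Big(\frac{z-Y}{\eps}\Big)\big(dS-g_\vartheta(Y)\,du\big),\qquad0\le j\le p .
\]
Put $F_\vartheta(q)=(g_\theta-g_\vartheta)(z-\eps q)$ and
\[
M_j=\frac1N\int_0^NP_j(Q)\,dW,\qquad M_*=\sum_{j<d}|M_j| .
\]
Then $\|M_*\|_4\le CN^{-1/2}$, and the right side of the $j$-th equation is $\av{P_jF_\vartheta}+M_j$. The Taylor polynomial $F_\vartheta^{[p]}$ of degree $p$ at $0$ differs from $F_\vartheta$ by at most $C|\theta-\vartheta|(\eps q)^{p+1}$. Since $p+1\le d$, on $\Omega$ we have, coefficient by coefficient and simultaneously for all $\vartheta$,
\begin{equation}\label{fit}
\hat P_\vartheta=F_\vartheta^{[p]}+\sum_{j=0}^pM_jP_j+O\big(\sqrt\delta\,M_*+\eps^{p+1}|\theta-\vartheta|\big).
\end{equation}

If $p\le d-2$, take $\vartheta=\hat\theta$. If $p=d-1$, let $\vartheta$ minimize $\sum_{j<d}\eps^{-j}|\hat P_\vartheta^{(j)}(0)|$ over $\mathcal B_\delta$. In the latter case \eqref{fit} gives
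\[
\eps^{-j}\hat P_\vartheta^{(j)}(0)=(-1)^j(g_\theta-g_\vartheta)^{(j)}(z)+O\big(\eps^{1-d}M_*+\eps|\theta-\vartheta|\big).
\]
By (A3) the criterion is at least $c|\theta-\vartheta|-C\eps^{1-d}M_*$, and at $\vartheta=\theta$ it is at most $C\eps^{1-d}M_*$. So the minimizer satisfies $\eps^{p+1}|\theta-\vartheta|\le C\eps M_*$.

Define
\[
\hat{\mathcal E}=\frac12+\frac{g_\vartheta(z)+\hat P_\vartheta(0)-\bar g}\eps,\qquad
\xi=z+\frac{\hat{\mathcal E}}{\sqrt\iota}\mathbf 1_\Omega,\qquad
M=\frac1{\eps\sqrt\iota}\sum_{j=1}^pM_j .
\]
It\^o's isometry and Lemma~\ref{block}(a) give $\E M^2=(p+\omega)/(\iota\eps^2N)$, as claimed. On $\Omega$,
\[
\varrho=\Big(z-b+\frac{\mathcal E(z)}{\sqrt\iota}\Big)+\Big(\frac{\hat{\mathcal E}-\mathcal E(z)}{\sqrt\iota}-M\Big).
\]
The first bracket is $\omega(z-b)$ by \eqref{loc}. For the second, evaluate \eqref{fit} at $0$ and use \eqref{elast}, \eqref{gbar} and \eqref{first}. The term $M_0=W_N/N$ cancels. What remains has $L^2$ norm at most $\omega/(\eps\sqrt N)+C\eps^pJ_0^{-1/2}\mathbf 1_{\{p\le d-2\}}$. Finally,
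\[
\|\varrho\mathbf 1_{\Omega^c}\|_2\le C\,\Pb(\Omega^c)^{1/2}+\|M\|_4\,\Pb(\Omega^c)^{1/4}\le\omega/(\eps\sqrt N),
\]
and $\eps\sqrt N=\sqrt{\eps t}$.
\end{proof}

For $n\ge1$ let $J_n=(1+\eta)^nJ_0$. Let $p_n$ be the least $p\in\{1,\dots,d-2\}$ with $\eps^{2p}J_n\le\delta^2J_0$, or $d-1$ if there is none. Stage $n$ is a block with level $z_n$ and duration
\[
T_n=\frac{p_n\,\eta J_{n-1}}{\iota\eps}.
\]
Let $\xi_n$ be its estimator from Lemma~\ref{newton}, with degree $p_n$. The level $z_1$ is the point of $I_\delta$ nearest to $\xi_0$, and $z_{n+1}$ is the point of $I_\delta$ nearest to $(z_n+\eta\xi_n)/(1+\eta)$. We stop when the durations of the stages total $T$, shortening the last one.

For small $\delta$ we have, eventually and for all stages,
\begin{equation}\label{ind}
J_{n-1}\E(z_n-b)^2\le1+\eta .
\end{equation}
For $n=1$ this is \eqref{first}. Assume it for $n$. In stage $n$, $M$ is orthogonal to $z_n-b$ and $\E M^2=(1+\omega)/(\eta J_{n-1})$. The choice of $p_n$ gives $\|\varrho\|_2\le\omega J_{n-1}^{-1/2}$. Thus
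\[
J_n\E(z_{n+1}-b)^2\le\frac{1+2\eta}{1+\eta}+\omega<1+\eta ,
\]
where $\omega$ does not depend on $n$. This proves \eqref{ind}.

Let $J(t)$, $0\le t\le T$, start at $J_0$ and have slope $\iota\eps/p_n$ during stage $n$, where only reflection time is counted. It runs from $J_{n-1}$ to $J_n$ in a full stage, and $J(T)\le J_0+\iota\eps T$. So the number of stages is at most
\[
1+C\log(1+\iota\eps T/J_0)\le1+C\eps V=o(V).
\]
By Lemma~\ref{block}(b), \eqref{loc} and \eqref{ind}, the expected increase of $G$ in all the stages is at most
\[
(1+O(\eta))\int_0^T\frac{A\,dt}{J(t)}+o(V)=(1+O(\eta))\frac\kappa\eps\int_{J_0}^{J(T)}p\,\frac{dJ}J+o(V),
\]
where $p$ is the current degree. For $1\le j\le d-2$, the inequality $p>j$ forces $J\ge\delta^2J_0\eps^{-2j}/2$. By \eqref{Jb}, the last integral is therefore at most
\[
\log\Big(1+\frac{\iota\eps T}{J_0}\Big)+\sum_{j=1}^{d-2}\log^+\big(C_\delta\,\eps^{2j}(1+\eps^3T)\big).
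\]
If $\eps^4T\le1$, the sum vanishes for small $\eps$. Otherwise it is at most $\sum_j\log^+(\eps^{2j+3}T)+C_\delta$, and $\eps V\ge c\log(1/\eps)$. Add \eqref{pcost} and use \eqref{var}. The total expected increase of $G$ is eventually at most $(1+O(\eta))V_\theta$, uniformly on $\mathcal B_\delta$.

\subsection{One policy for all parameters}
Each $\theta_0\in\Theta$ has a ball on which the last bound holds. Choose finitely many of these balls such that the concentric balls of half the radius cover $\Theta$. Let $2\delta_*$ be the smallest radius. By (A4) and compactness, there are $c_1>0$ and finitely many levels in $(\ell,y_0)$ with this property: if $\theta,\theta'\in\Theta$ and $|\theta-\theta'|\ge\delta_*$, then $g_\theta$ and $g_{\theta'}$ differ by more than $2c_1$ at one of the levels.

Run a block of duration $1+\sigma\log T$ at each of these levels. This costs $o(V)$, because
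\[
\log T\le3\log(1/\eps)+\log(1+\eps^3T)\le3\log(1/\eps)+C\eps V .
\]
Let $\tilde\theta\in\Theta$ minimize the largest difference between $g_{\tilde\theta}$ and $\bar g$ at these levels. By Lemma~\ref{block}(c), $|\tilde\theta-\theta|<\delta_*$ outside an event of probability at most $C/T$.

Now run the policy of a ball whose half contains $\tilde\theta$. Outside the exceptional event this ball contains $\theta$, and the preceding bounds apply conditionally on the initial blocks. On the exceptional event $Y$ is still bounded above, so $f(Y)$ is bounded. By \eqref{G} and \eqref{mom}, this event adds $O(1)$ to $\E G_T$. By \eqref{RG}, $\limsup\mathcal R\le1+O(\eta)$. Letting $\eta\to0$ completes the proof of Theorem~\ref{main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor}]
By \eqref{V}, $V_\theta\asymp\sigma^{-2}\log(1+\sigma^3\sqrt T)$, uniformly for $\theta\in\Theta$ and $\sigma\le1$. Theorem~\ref{main}(i) gives $\sigma_0$ and $C_0$ such that $1/4\le\mathcal R\le2$ whenever $\sigma\le\sigma_0$ and $\sigma^2T\ge C_0$. This proves the first claim in that range.

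If $\sigma^2T<C_0$, then $\sigma^{-2}\log(1+\sigma^3\sqrt T)\le\sqrt{C_0}$. Use the policy for the horizon $C_0/\sigma^2$. Since $G$ is nondecreasing, \eqref{RG} shows that its regret at time $T$ is bounded.

Finally, with $u=\sigma^3\sqrt T$,
\[
\sigma^{-2}\log(1+\sigma^3\sqrt T)=T^{1/3}u^{-2/3}\log(1+u).
\]
The function $u^{-2/3}\log(1+u)$ is positive and continuous, and tends to zero at $0$ and at $\infty$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AH} L.~H.~R. Alvarez E. and A. Hening, Optimal sustainable harvesting of populations in random environments, arXiv:1807.02464.
\bibitem{An} S. Ankirchner, S. Christensen, J. Kallsen, P. Le Borne and S. Perko, Learning to steer with Brownian noise, arXiv:2410.03221.
\bibitem{BDDL} F. Baltazar-Larios, F. Delgado-Vences, S. Diaz-Infante and E. Lince Gomez, Statistical inference for a stochastic generalized logistic differential equation, arXiv:2405.03815.
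\bibitem{BS} D. Barker and R.~M. Sibly, The effects of environmental perturbation and measurement error on estimates of the shape parameter in the theta-logistic model of population regulation, \emph{Ecol. Model.} 219 (2008).
\bibitem{BR} J. Broder and P. Rusmevichientong, Dynamic pricing under a general parametric choice model, \emph{Oper. Res.} 60 (2012).
\bibitem{CS} S. Christensen and C. Strauch, Nonparametric learning for impulse control problems: exploration vs.\ exploitation, arXiv:1909.09528.
\bibitem{CST} S. Christensen, C. Strauch and L. Trottner, Learning to reflect: a unifying approach for data-driven stochastic control strategies, arXiv:2104.11496.
\bibitem{El} G. Elfving, Optimum allocation in linear regression theory, \emph{Ann. Math. Statist.} 23 (1952).
\bibitem{GL} R.~D. Gill and B.~Y. Levit, Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, \emph{Bernoulli} 1 (1995).
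\bibitem{HW} R. Hilborn and C.~J. Walters, \emph{Quantitative Fisheries Stock Assessment}, Chapman and Hall, 1992.
\bibitem{IE} Information-exploration trade-off under identification: sharp regret constants and probe-variance caps, preprint, arXiv:2612.11287.
\bibitem{KZ} N.~B. Keskin and A. Zeevi, Dynamic pricing with an unknown demand model: asymptotically optimal semi-myopic policies, \emph{Oper. Res.} 62 (2014).
\bibitem{LR} T.~L. Lai and H. Robbins, Adaptive design and stochastic approximation, \emph{Ann. Statist.} 7 (1979).
\bibitem{PYY} G. Pang, D. Yao and H. Yin, Data-driven Brownian reflection control, arXiv:2609.03870.
\bibitem{PT} J.~J. Pella and P.~K. Tomlinson, A generalized stock production model, \emph{Bull. Inter-Am. Trop. Tuna Comm.} 13 (1969).
\bibitem{Po} L. Polansky, P. de Valpine, J.~O. Lloyd-Smith and W.~M. Getz, Likelihood ridges and multimodality in population growth rate models, \emph{Ecology} 90 (2009).
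\bibitem{Ri} F.~J. Richards, A flexible growth function for empirical use, \emph{J. Exp. Bot.} 10 (1959).
\bibitem{WH} C.~J. Walters and R. Hilborn, Adaptive control of fishing systems, \emph{J. Fish. Res. Board Can.} 33 (1976).
\end{thebibliography}

\end{document}
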